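\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, algorithm, algorithmic, fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Running Offline Experimental Designs Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much precision a two-arm experiment loses when each unit must be assigned on arrival. \citet{morrison} showed that one offline design, matched pairs, has an online counterpart with the same limiting variance. We prove a finite-sample comparison for general designs. Let the units be IID, each treated with probability one half, and let $q_n$ be the excess of the normalized variance over the efficiency bound when an offline design is applied to $n$ units. Suppose that the covariance of its assignments is bounded in operator norm and that the horizon $T$ is known. We construct an online design whose excess variance is at most a constant times the average of $q_n$ over even $n \le T$, plus $O(1/T)$. A single online design does this for every covariate distribution and every square-integrable outcome model, and the constant does not depend on the dimension. In particular, offline rates $n^{-\alpha}$ with $\alpha<1$ carry over unchanged. A matching lower bound shows that the averaging is necessary. Either one of the two hypotheses can be dropped at a polylogarithmic cost, and when $T$ is unknown a logarithmic cost is unavoidable.
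\end{abstract}

\section{Introduction}

Most tools for balancing covariates in a randomized experiment are offline. Matched pairs \citep{brs}, rerandomization \citep{morgan} and the Gram--Schmidt walk \citep{harshaw} all inspect the whole sample before they assign anyone. In an A/B test or a trial with rolling enrollment, each unit must be assigned before the next is seen. It is then natural to ask how much of the offline gain in precision survives.

\citet{morrison} answered this to first order for matched pairs. Following \citet{kk}, he keeps a reservoir of unpaired units and pairs an arrival with a reservoir unit if the two are within a shrinking radius. For sub-Gaussian data in fixed dimension with Lipschitz conditional moments, this recovers the central limit theorem of \citet{brs}. The argument relies on Euclidean packing, and it does not say how quickly the limiting variance is approached. That speed matters: \citet{cyt} shows that the excess over the limit can decay very slowly, and that it differs greatly among offline designs that share the same limit.

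In this paper we treat the offline design as a black box. Write $q_n$ for its excess variance on $n$ IID units, and $g(X)$ for the sum of the two conditional outcome means. Suppose that the covariance matrix of its assignment signs has eigenvalues at most $\rho$; for matched pairs, $\rho=2$. Given the horizon $T$, our main result, Theorem \ref{thm:main}, constructs an online design whose excess variance satisfies
\[
q_T^{\on} \le \frac{C\rho^2}{T}\Big(\bbE[g(X)^2] + \sum_{n \le T,\ n \text{ even}} q_n\Big),
\]
where $C$ is an absolute constant. The online design knows neither $g$ nor the covariate distribution, and the inequality holds for each of them separately. It therefore inherits whatever structure the offline design exploits, such as smoothness, additivity or low intrinsic dimension. The covariates may lie in any measurable space.

Theorem \ref{thm:lower} shows that the right side cannot be improved in general by more than a constant, for fixed $\rho \ge 2$, and that no such bound is possible when $T$ is unknown. Theorem \ref{thm:ext} gives the same bound with polylogarithmic losses in two further cases: arbitrary offline designs with $T$ known, and designs with bounded covariance with $T$ unknown.

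The construction replaces the reservoir of unpaired units by a \emph{fractional reservoir}, which is a vector of real weights on past units. Each arrival slightly biases its coin so as to cancel a small part of many weights at once. The covariance matrix of the offline design determines which weights it can cancel.

Earlier online designs each target one notion of balance. Examples are the biased coin of \citet{efron}, sequential rerandomization \citep{zhou} and the pigeonhole design \citep{zhao}. The strongest general tools come from online discrepancy theory, where \citet{als}, \citet{krr} and \citet{adenali} sign a stream of vectors of bounded norm so that the signed sum is sub-Gaussian. Online discrepancy methods are applied to experiments by \citet{arbour} and \citet{li}. For IID vectors, \citet{bjmss} match known offline bounds in several problems up to polylogarithmic factors, and \citet{at} exhibit a gap between online and offline discrepancy in the sup norm. These results start from given feature vectors. They do not compare an online rule with a given offline design, outcome model by outcome model.

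We know of two close precedents for such a comparison, both outside experimental design. \citet{sabato} emulate a pool-based interactive algorithm on a stream, at an exponential cost in sample size. \citet{chen} show that in online bipartite matching, with a demand distribution that can be simulated, one can attain the average of the offline values over all smaller market sizes. Our bound has the same form. However, our offline design need not be a matching, its cost depends on a function that is never observed, and the distribution is unknown.

Section \ref{sec:setup} defines excess variance and the class of offline designs. Section \ref{sec:methods} states the results and gives the main construction. Section \ref{sec:examples} applies the results to specific designs and lists their limitations. The proofs are in Appendix \ref{sec:proofs}.

\section{Setup} \label{sec:setup}

The units $(X_t, Y_t(0), Y_t(1))$ are IID. The covariate $X_t$ has law $P$ on a measurable space, and both potential outcomes have finite variance. Unit $t$ receives treatment $Z_t \in \{0,1\}$, which we code as $W_t = 2Z_t-1$, and we observe $Y_t = Y_t(Z_t)$. We estimate $\tau = \bbE[Y(1)-Y(0)]$ by
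\[
\hat\tau = \frac{2}{T}\sum_{t=1}^T W_tY_t .
\]
Let $\mu_z(X)$ and $\sigma_z^2(X)$ be the conditional mean and variance of $Y(z)$, and put $g = \mu_0+\mu_1$. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

\begin{definition}
A \emph{design} of size $n$ generates $W \in \{-1,1\}^n$ from $X_1,\dots,X_n$ and independent external randomness, in such a way that $\bbE[W \mid X_1,\dots,X_n]=0$. It is \emph{online} if each $W_t$ uses only $X_1,\dots,X_t$ and the external randomness. An \emph{offline family} consists of one design for each even $n$. The family is \emph{$\rho$-robust} if $\bbE[WW^\top \mid X_1,\dots,X_n] \preceq \rho I$ for all even $n$ and all covariate values.
\end{definition}

The largest eigenvalue of this matrix is the measure of accidental bias of \citet{efron}, and \citet{harshaw} use it to quantify robustness. It is always at least one. The following standard identity, which also appears as Proposition 2.3 of \citet{cyt}, isolates the part of the variance that a design controls.

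\begin{proposition} \label{prop:var}
Under any design of size $n$,
\begin{equation} \label{eq:var}
n\Var(\hat\tau) = \sigma_*^2 + \frac1n\,\bbE\Big[\Big(\sum_{i=1}^n W_i\,g(X_i)\Big)^2\Big],
\end{equation}
where $\sigma_*^2 = \Var(\mu_1(X)-\mu_0(X)) + 2\bbE[\sigma_0^2(X)+\sigma_1^2(X)]$.
\end{proposition}

Here $\sigma_*^2$ is the efficiency bound of \citet{hahn}. We call the last term of \eqref{eq:var} the \emph{excess variance}. We denote it by $q_n$ for the offline family, and by $q_T^{\on}$ for an online design on $T$ units. Our benchmark is
\[
Q_T = q_1 + \sum_{n \le T,\ n\text{ even}} q_n, \qquad \text{where } q_1 = \bbE[g(X)^2].
\]
All of these quantities depend on the pair $(P,g)$.

\section{Constructing online designs} \label{sec:methods}

Section \ref{ssec:general} states the comparison theorems and the lower bounds. Section \ref{ssec:construction} describes the design behind the main theorem.

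\subsection{General results} \label{ssec:general}

\begin{theorem} \label{thm:main}
For every $\rho$-robust offline family and every horizon $T$, there is an online design of size $T$ such that
\[
q_T^{\on} \le C\rho^2\,\frac{Q_T}{T} \qquad \text{for every } P \text{ and every } g \in L^2(P).
\]
\end{theorem}

Suppose that $q_n = O(n^{-\alpha})$ at some pair $(P,g)$. At that pair, $q_T^{\on}$ is then $O(T^{-\alpha})$ if $\alpha<1$, $O(\log T/T)$ if $\alpha=1$, and $O(1/T)$ if $\alpha>1$. The next theorem removes the two hypotheses, one at a time.

\begin{theorem} \label{thm:ext}
(a) For every offline family and every horizon $T$, there is an online design of size $T$ such that $q_T^{\on} \le C\log^2(2T)\,Q_T/T$ for every $P$ and every $g \in L^2(P)$.

(b) For every $\rho$-robust offline family, there is an online rule that does not depend on the horizon and satisfies $q_T^{\on} \le C\rho\log^5(2T)\,Q_T/T$ for every $T$, every $P$ and every $g \in L^2(P)$.
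\end{theorem}

Both theorems are proved for a fixed population that arrives in uniformly random order, with $q_n$ computed on a random subset of size $n$. The IID statements follow by averaging. The variance bounds also give a central limit theorem.

\begin{corollary} \label{cor:clt}
Fix the distribution of the units and a $\rho$-robust family. Under the design of Theorem \ref{thm:main} or of Theorem \ref{thm:ext}(b), we have $\sqrt T(\hat\tau-\tau) \overset{d}{\to} N(0,\sigma_*^2)$ whenever the corresponding bound on $q_T^{\on}$ tends to zero. For Theorem \ref{thm:main}, it is enough that $q_n \to 0$.
\end{corollary}

The lower bounds already hold for matched pairs with one covariate. Let $P$ be uniform on the circle $\bbR/\mathbb Z$. Consider the $2$-robust family that pairs neighboring units around the circle, choosing at random between the two ways of doing so. Put $\phi_j(x) = \sqrt2\cos(2\pi jx)$.

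\begin{theorem} \label{thm:lower}
For this $P$ and this family, every online design of size $T$ has the following two properties, even if it is allowed to depend on $P$.

(a) For every summable sequence $\beta_1 \ge \beta_2 \ge \dots \ge 0$, there is a choice of signs in $g = \sum_j \pm\sqrt{\beta_j}\,\phi_j$ such that
\[
q_T^{\on} \ge \frac{1}{16T}\sum_j \beta_j\min(j,T) \ge c\,\frac{Q_T}{T}.
\]

(b) There are $t,j \le T$ such that, for $g=\phi_j$, the first $t$ assignments satisfy $q_t^{\on} \ge c\log(2T)\,Q_t/t$.
\end{theorem}

Taking $\beta_j = j^{-1-\alpha}$ with $0<\alpha<2$ gives $q_n = O(n^{-\alpha})$. Part (a) then shows that all three rates listed after Theorem \ref{thm:main} are sharp, including the logarithm at $\alpha=1$. Part (b) shows that Theorem \ref{thm:main} would be false without knowledge of $T$.

\subsection{Attaining the bound via a fractional reservoir} \label{ssec:construction}

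The first step replaces signs by real numbers. Let $U$ be uniform on $[-1,1]^T$ and independent of everything else, and identify $g$ with the vector $(g(X_t))_{t \le T}$. A \emph{correction} is an odd measurable map $F:[-1,1]^T \to [-\frac12,\frac12]^T$ such that $F_t(u)$ depends only on $u_1,\dots,u_{t-1}$, on $X_1,\dots,X_t$, and on external randomness.

\begin{lemma} \label{lem:round}
Given a correction $F$, define recursively
\begin{equation} \label{eq:round}
m_t = F_t(U)+F_t(U'), \qquad W_t = \operatorname{sign}(m_t+U_t), \qquad U'_t = W_t-m_t-U_t .
\end{equation}
Then $W$ is an online design, and $\bbE\ip{W}{g}^2 \le 4\,\bbE\ip{U+F(U)}{g}^2$.
\end{lemma}

This is dithered quantization \citep{schuchman}. The idea of writing a sign as a sum of coupled processes with known laws is borrowed from \citet{adenali}.

It remains to cancel the noise $U$ by small corrections that are made later. Suppose that a set $O$ of past units carries uncancelled weights $\xi \in \bbR^O$. This vector is the fractional reservoir. Further units now arrive and enlarge $O$ to a set $S$. We index vectors by units and extend them by zero where needed.

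\begin{definition}
A \emph{transfer} from $O$ to $S$ is a pair of linear maps $H:\bbR^O\to\bbR^{S\setminus O}$ and $R:\bbR^O\to\bbR^S$. They are computed from the covariates in $S$ without using the order of arrival within $O$, and the row of $H$ that belongs to a unit is known when that unit arrives. The \emph{loss} of the transfer is the vector $w\in\bbR^O$ defined by
\[
\ip{\xi+H\xi-R\xi}{g} = \ip{\xi}{w} \qquad\text{for all }\xi\in\bbR^O .
\]
\end{definition}

Thus $H\xi$ is the correction given to the new units, $R\xi$ is the new reservoir, and the remainder is discarded. The key lemma says that a transfer can shrink the reservoir substantially, while its loss is comparable to the offline imbalance.

\begin{lemma} \label{lem:transfer}
Let the family be $\rho$-robust. Let $S$ be the units that arrive at $N$ given consecutive times, and let $O$ consist of all but the last $2M$ of them. Suppose that $N \le \lambda M$, that $0<\delta\le1$, and that $n \le \delta^4M/(2\rho)$ is a positive even integer. Then there is a transfer from $O$ to $S$ such that
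\begin{enumerate}
\item[(i)] $\|H\|\le\lambda$, $\|R\|\le1+\lambda$, and every row of $H$ has Euclidean norm at most $\lambda\delta$;
\item[(ii)] $\bbE[\|R^\top f\|^2 \mid S] \le 4\lambda\delta^2\|f\|^2$ for every $f\in\bbR^S$;
\item[(iii)] $\bbE\|w\|^2 \le 2\lambda^2\rho Nq_n$.
\end{enumerate}
\end{lemma}

In (ii) we condition on the unordered set $S$, so that only the order of arrival is random. This is why $P$ never has to be estimated. The proof reveals the arrivals backward in time, as \citet{krtv} do for online packing problems.

The correction $H\xi$ may occasionally be too large to use. We clip it and return the overflow to the reservoir, much as in the truncation scheme of \citet{lv}. Clipping cannot be made negligible for all units at once without losing a logarithm. Instead, we use (i) and the Poincar\'e inequality to show that the overflow has small variance in every direction.

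To assemble the design, let $K$ be the largest integer with $2^{K+1}-1\le T$. Split the arrivals into consecutive blocks $B_K,B_{K-1},\dots,B_0$, in this order, where $|B_k|=2^k$ for $k<K$. Then $2^K\le|B_K|<3\cdot2^K$. The noise in block $B_k$ is cancelled by the blocks $B_{k-1},B_{k-2},\dots$ in turn. For $j\ge1$, set
\begin{equation} \label{eq:params}
\lambda_j=2^{j+3},\qquad \delta_j=2^{-9j^2},\qquad \nu_{j,k}=\frac{\delta_j^4\,2^{k-j-1}}{2\rho}.
\end{equation}
Let $I_{j,k}$ be the set of even integers in $(\nu_{j,k}/2,\nu_{j,k}]$. Let $\clip_b$ truncate each coordinate of a vector to $[-b,b]$. Algorithm \ref{alg:main} defines the correction, and \eqref{eq:round} turns it into the design of Theorem \ref{thm:main}.

\begin{algorithm}[ht]
\caption{The correction $F(u)$} \label{alg:main}
\begin{algorithmic}[1]
\FOR{$k=0,\dots,K$, in parallel}
\STATE Set $S_0=B_k$, and let $\xi_0$ be the restriction of $u$ to $B_k$
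\FOR{$j=1,2,\dots$, as long as $\nu_{j,k}\ge2$}
\STATE Draw $n_j$ uniformly from $I_{j,k}$, and set $S_j=S_{j-1}\cup B_{k-j}$
\STATE Let $(H_j,R_j)$ be the transfer from $S_{j-1}$ to $S_j$ in Lemma \ref{lem:transfer}, with parameters $(\lambda_j,\delta_j,n_j)$
\STATE As $B_{k-j}$ arrives, compute $h_{j,k}=\clip_{2^{-j-1}}(H_j\xi_{j-1})$
\STATE Set $o_j=h_{j,k}-H_j\xi_{j-1}$ and $\xi_j=R_j\xi_{j-1}+o_j$
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $F(u)=\sum_{j,k}h_{j,k}$
\end{algorithmic}
\end{algorithm}

The same draws $n_j$ are used for $F(U)$ and $F(U')$. Each unit receives at most one term $h_{j,k}$ for each $j$, so $|F_t|\le\frac12$. The algorithm uses the offline family only through its covariance matrices on subsets of the units seen so far.

\section{Examples} \label{sec:examples}

\paragraph{Matched pairs.} Every pairing rule, with independent coins across pairs, is $2$-robust. This includes rules based on an estimated metric or on an arbitrary similarity score. Suppose that $P$ has a density bounded above and below on $[0,1]^d$, where $d\ge3$. \citet[Theorems 3.4 and 3.5]{cyt} shows that optimal Euclidean matching has $q_n=O(n^{-2\beta/d})$ for $\beta$-H\"older $g$ with $0<\beta\le1$, and that no design improves on this rate uniformly. Theorem \ref{thm:main} gives one online design with these rates for all $\beta$ at once. Theorem \ref{thm:ext}(b) gives them up to logarithms without knowledge of $T$.

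\paragraph{Efficiency without smoothness.} On a separable metric space, pair the units so as to minimize the sum of $\min(1,\mathrm{dist})^2$. Finitely many small balls cover all but a small part of $P$, so the expected average cost tends to zero. Hence $q_n\to0$ for bounded Lipschitz $g$. Such functions are dense in $L^2(P)$, and $\sqrt{q_n}$ is a seminorm in $g$ that is at most $\sqrt{2q_1}$. So $q_n\to0$ for every $g\in L^2(P)$. When $T$ is known, Corollary \ref{cor:clt} therefore gives the efficient central limit theorem under finite outcome variances alone.

\paragraph{Other designs and growing dimension.} The Gram--Schmidt walk with parameter $\varphi$ is $(1/\varphi)$-robust for any features, including features computed from the whole sample \citep{harshaw}. Rerandomization from a balanced complete randomization is $(2/a)$-robust if its acceptance rule is symmetric in the two arms and always accepts with probability at least $a$. Now let the covariate space and the model change with $T$, with $\rho$ and $q_1$ bounded. Since $q_n\le\rho q_1$, Theorem \ref{thm:main} gives $q_T^{\on}\to0$ provided that $\max_{\epsilon T\le n\le T}q_n\to0$ for each $\epsilon>0$. Offline conditions for efficiency such as $d=o(n)$ thus transfer with no extra logarithm.

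\paragraph{Minimax rates.} Take any class of pairs $(P,g)$ on which $q_1$ is bounded. Suppose that its minimax excess variance, over all designs of even size $n$, is of order $n^{-\alpha}$ with $0<\alpha<1$. Online designs are special cases of designs. By Theorem \ref{thm:ext}(a), the online minimax excess variance for a known even horizon therefore lies between constant multiples of $T^{-\alpha}$ and $T^{-\alpha}\log^2T$. It is of order exactly $T^{-\alpha}$ if some robust family attains the offline rate.

\paragraph{Limitations.} These results describe what online assignment can achieve, and the designs are not tuned for use. The constant that our proof gives in Theorem \ref{thm:main} is extremely large, and we claim no efficient implementation for Theorem \ref{thm:ext}. The online design is not a pairing even when the offline one is. We do not know whether any logarithm is needed in Theorem \ref{thm:ext}(a), or which power of the logarithm is correct in Theorem \ref{thm:ext}(b). We have no result for non-robust families with an unknown horizon.

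\appendix

\section{Proofs} \label{sec:proofs}

\begin{proof}[\bf Proof of Proposition \ref{prop:var}]
Let $\varepsilon_t(z)=Y_t(z)-\mu_z(X_t)$. Checking both values of $W_t$ gives
\begin{equation} \label{eq:decomp}
2W_tY_t=(\mu_1-\mu_0)(X_t)+W_t\,g(X_t)+2W_t\,\varepsilon_t(Z_t).
\end{equation}
The second term is centered given all covariates. Given all covariates and assignments, the third terms are independent and centered. So the three sums over $t$ are uncorrelated. Each third term has variance $2\bbE[\sigma_0^2(X)+\sigma_1^2(X)]$, which gives \eqref{eq:var}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:round}]
Condition on the covariates, the external randomness in $F$, and $U_1,\dots,U_{t-1}$. This fixes $U'_1,\dots,U'_{t-1}$ and $m_t\in[-1,1]$. The map $U_t\mapsto U'_t$ reflects each of the intervals $[-1,-m_t]$ and $[-m_t,1]$ onto itself, so $U'_t$ is conditionally uniform on $[-1,1]$. Hence $U'$ has the same law as $U$ given the covariates and $F$. By \eqref{eq:round},
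\[
W=(U+F(U))+(U'+F(U')).
\]
Both summands are conditionally centered because $F$ is odd. The bound follows from $(a+b)^2\le2a^2+2b^2$.
\end{proof}

\paragraph{Conventions for the upper bounds.} An IID sequence can be generated by drawing $T$ units and presenting them in an independent, uniformly random order. We condition on the units drawn. From here through the proof of Theorem \ref{thm:ext}, the population and the vector $g\in\bbR^T$ are therefore fixed, and the order of arrival is random.

Randomly relabeling the units before applying the offline design changes neither $q_n$ nor $\rho$-robustness, so we assume that this is done. For a set $\Gamma$ of even size $n$, let $\Sigma_\Gamma$ be the covariance matrix of the offline signs on $\Gamma$. It has unit diagonal. We now write
\[
q_n=\frac1n\,\bbE[g^\top\Sigma_\Gamma\,g],\qquad q_1=\frac{\|g\|^2}{T},
\]
where $\Gamma$ is a uniformly random $n$-subset of the population. Averaging over the population recovers the quantities of Section \ref{sec:setup}, and all our bounds are linear in them.

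When the units of a set are numbered in order of arrival, $e_t$ denotes the coordinate vector of unit $t$. The $\sigma$-field $\cG_t$ reveals the set and the identity of each unit numbered above $t$. Given $\cG_t$, the set of the first $t$ units is known and unit $t$ is uniform in it. These $\sigma$-fields increase as $t$ decreases. Finally, we write $\|x\|_G^2=x^\top Gx$.

\begin{proof}[\bf Proof of Lemma \ref{lem:transfer}]
\emph{Interpolation.} Let $\cL$ be the first $M$ arrivals of $S\setminus O$, which we call landmarks. Using their order, form $L=\lfloor M/n\rfloor\ge\rho/\delta^4$ disjoint groups $\Gamma_1,\dots,\Gamma_L\subset\cL$ of size $n-1$. For $i\in S\setminus\cL$, define $v_i\in\bbR^{\cL}$ by
\[
v_i(i')=-\frac1L\,(\Sigma_{\Gamma_l\cup\{i\}})_{ii'}\quad\text{for }i'\in\Gamma_l,
\]
and let $v_i$ vanish on the unused landmarks. For $i\in\cL$, let $v_i$ be the coordinate vector of $i$. Let $V$ be the matrix with columns $v_i$, $i\in S$.

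Robustness gives $\Sigma_\Gamma^2\preceq\rho\Sigma_\Gamma$. Hence each row of $\Sigma_\Gamma$ has squared norm at most $\rho$, and
\begin{equation} \label{eq:vsmall}
\|v_i\|^2\le\rho/L\le\delta^4\qquad\text{for }i\notin\cL .
\end{equation}
The residual $r=g_S-V^\top g_{\cL}$ vanishes on $\cL$. For $i\notin\cL$, it equals $r_i=\frac1L\sum_l(\Sigma_{\Gamma_l\cup\{i\}}\,g)_i$. If $i$ is the unit at a given arrival time, then $\Gamma_l\cup\{i\}$ is a uniform $n$-subset of the population and $i$ is uniform in it. By Jensen's inequality, $\bbE r_i^2\le\frac1n\bbE\|\Sigma_\Gamma g\|^2\le\rho q_n$. Thus
\begin{equation} \label{eq:resid}
\bbE\|r\|^2\le\rho Nq_n .
\end{equation}

\emph{The transfer.} Number the units of $S\setminus\cL$ as $1,\dots,N-M$ in order of arrival, and put $t_0=|O|$. Let $\Pi$ be the orthogonal projection of $\bbR^S$ onto the range of $V^\top$. Define
\[
G_t=\delta^2I+\sum_{s\le t}v_sv_s^\top,\qquad
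(H\xi)_t=-\frac tM\,v_t^\top G_t^{-1}V\xi\quad(t>t_0),\qquad
R\xi=\Pi(\xi+H\xi),
\]
with $H\xi=0$ on $\cL$. This is a transfer. Sums over $t$ below run over the $M$ indices $t>t_0$.

\emph{Part (i).} Since $\sum_{i\in O}v_iv_i^\top\preceq G_{t_0}\preceq G_t$, we have $\|V\xi\|_{G_t^{-1}}\le\|V\xi\|_{G_{t_0}^{-1}}\le\|\xi\|$ for $\xi\in\bbR^O$. By \eqref{eq:vsmall}, $\|v_t\|_{G_t^{-1}}\le\delta$. As $t/M\le\lambda$, the Cauchy--Schwarz inequality gives the bound on the rows. The Sherman--Morrison formula gives
\[
G_t^{-1}v_tv_t^\top G_t^{-1}\preceq G_{t-1}^{-1}-G_t^{-1}.
\]
Summing over $t$ shows that $\|H\xi\|^2\le\lambda^2\|V\xi\|_{G_{t_0}^{-1}}^2\le\lambda^2\|\xi\|^2$. The bound on $R$ follows.

\emph{Part (ii).} Condition on $S$ and on the ordered landmarks. Then $V$ is fixed, and the other units are in uniformly random order. Write $\Pi f=V^\top\theta$, so that
\begin{equation} \label{eq:theta}
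\|\theta\|^2+\sum_{i\notin\cL}\ip{v_i}{\theta}^2=\|\Pi f\|^2\le\|f\|^2 .
\end{equation}
Put $a_t=\frac tMG_t^{-1}v_tv_t^\top\theta$ and $y=\theta-\sum_ta_t$. Then $\ip{R\xi}{f}=\ip{V\xi}{y}$, so $\|R^\top f\|\le\|y\|_{G_{t_0}}$. The matrix $G_t$ is $\cG_t$-measurable, and $\bbE[v_tv_t^\top\mid\cG_t]=(G_t-\delta^2I)/t$. With $d_t=a_t-\bbE[a_t\mid\cG_t]$, it follows that
\[
y=\frac1M\sum_t\delta^2G_t^{-1}\theta-\sum_td_t .
\]
For the first sum, $\|\delta^2G_t^{-1}\theta\|_{G_{t_0}}\le\delta^2\|\theta\|_{G_t^{-1}}\le\delta\|f\|$. For the second, let $D_t=\sum_{s>t}d_s$, which is $\cG_t$-measurable. Since $G_{t-1}\preceq G_t$,
\[
\bbE\|D_{t-1}\|_{G_{t-1}}^2\le\bbE\|D_t+d_t\|_{G_t}^2\le\bbE\|D_t\|_{G_t}^2+\bbE\|a_t\|_{G_t}^2 .
\]
By \eqref{eq:theta},
\[
\bbE\|a_t\|_{G_t}^2\le\frac{t^2\delta^2}{M^2}\,\bbE\ip{v_t}{\theta}^2\le\frac{t^2\delta^2\|f\|^2}{M^2(N-M)}\le\frac{\lambda\delta^2}{M}\|f\|^2 .
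\]
Therefore $\bbE\|y\|_{G_{t_0}}^2\le2(1+\lambda)\delta^2\|f\|^2\le4\lambda\delta^2\|f\|^2$.

\emph{Part (iii).} We have $\ip{\xi}{w}=\ip{\xi+H\xi}{(I-\Pi)g_S}$ and $\|(I-\Pi)g_S\|\le\|r\|$. The vectors $\xi$ and $H\xi$ have disjoint supports, so $\|w\|^2\le(1+\lambda^2)\|r\|^2$. Now apply \eqref{eq:resid}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:round}, it suffices to show that $\bbE\ip{U+F(U)}{g}^2\le C\rho^2Q_T$ for the correction in Algorithm \ref{alg:main}. Fix $k$, put $m=2^k$, and let $J$ be the number of stages run for this $k$. At a stage $j\le J$, the condition $\nu_{j,k}\ge2$ forces $j<k$. Lemma \ref{lem:transfer} applies with $M=2^{k-j-1}$, since $|S_j|\le4m=\lambda_jM$. Let $w_j$ be the loss at stage $j$. Since $\xi_{j-1}+h_{j,k}-\xi_j=\xi_{j-1}+H_j\xi_{j-1}-R_j\xi_{j-1}$, telescoping gives
\begin{equation} \label{eq:tele}
E_k:=\Big\langle\xi_0+\sum_{j\le J}h_{j,k},\,g\Big\rangle=\sum_{j\le J}\ip{\xi_{j-1}}{w_j}+\ip{\xi_J}{g}.
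\end{equation}
Given the order of arrival and the sampled sizes, the $E_k$ are odd functions of disjoint blocks of $U$. Hence $\bbE\ip{U+F(U)}{g}^2=\sum_k\bbE E_k^2$.

\emph{Step 1: the overflow.} Condition on the order of arrival and the sampled sizes. Write $U_t=2\Phi(\gamma_t)-1$, where $\gamma$ is a standard Gaussian vector and $\Phi$ is the normal distribution function. This map is odd and $1$-Lipschitz, and so is $x\mapsto\clip_b(x)-x$. By Lemma \ref{lem:transfer}(i), stage $j$ multiplies the Lipschitz constant of the reservoir, as a function of $\gamma$, by at most $1+2\lambda_j\le2^{j+5}$. Also $\prod_{i\le j}2^{i+5}\le2^{6j^2}$.

It follows that $H_j\xi_{j-1}$ is an odd $2^{6j^2}$-Lipschitz function of $\gamma$, and that each of its coordinates is $\delta_j2^{6j^2}$-Lipschitz. By Gaussian concentration, a given coordinate is clipped with probability at most
\[
2\exp\big(-2^{6j^2-2j-3}\big)\le p_j:=2\exp\big(-2^{j^2}\big).
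\]
Fix a vector $f$. Almost everywhere, the gradient of $\ip{o_j}{f}$ is obtained by applying the transposed Jacobian of $-H_j\xi_{j-1}$ to the restriction of $f$ to the clipped coordinates. Since $o_j$ is odd, the Gaussian Poincar\'e inequality gives
\begin{equation} \label{eq:overflow}
\bbE_\gamma\ip{o_j}{f}^2\le2^{12j^2}p_j\|f\|^2 .
\end{equation}

\emph{Step 2: the reservoir shrinks.} Set $s_0=1$ and $s_j=2^{-6j^2}s_{j-1}+2^{6j^2}\sqrt{p_j}$. We claim that
\begin{equation} \label{eq:inv}
\bbE[\ip{\xi_j}{f}^2\mid S_j]\le s_j^2\|f\|^2\qquad\text{for every }f\in\bbR^{S_j}.
\end{equation}
This is clear for $j=0$. The vector $\xi_{j-1}$ is determined by the ordered units of $S_{j-1}$, by $U$, and by $n_1,\dots,n_{j-1}$. The transfer at stage $j$ does not use the order within $S_{j-1}$. So, given the set $S_{j-1}$, the vector $\xi_{j-1}$ is independent of $(S_j,H_j,R_j,w_j)$. The induction hypothesis and Lemma \ref{lem:transfer}(ii) now give
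\[
\bbE[\ip{R_j\xi_{j-1}}{f}^2\mid S_j]\le s_{j-1}^2\,\bbE[\|R_j^\top f\|^2\mid S_j]\le4\lambda_j\delta_j^2s_{j-1}^2\|f\|^2 .
\]
Since $2\sqrt{\lambda_j}\,\delta_j\le2^{-6j^2}$, this bound and \eqref{eq:overflow} prove \eqref{eq:inv} by the triangle inequality.

We have $2^{j^3}s_j\le2^{(j-1)^3}s_{j-1}+2^{j^3+6j^2}\sqrt{p_j}$, and the last term is summable over $j$. Hence
\begin{equation} \label{eq:decay}
s_j\le C\,2^{-j^3}.
\end{equation}

\emph{Step 3: summing the losses.} When $\nu_{j,k}\ge2$, the set $I_{j,k}$ has at least $\nu_{j,k}/8$ elements. By the independence just noted, \eqref{eq:inv} and Lemma \ref{lem:transfer}(iii),
\[
\bbE\ip{\xi_{j-1}}{w_j}^2\le s_{j-1}^2\cdot8\lambda_j^2\rho m\cdot\frac{8}{\nu_{j,k}}\sum_{n\in I_{j,k}}q_n\le C\rho^2\,4^{-j}\sum_{n\in I_{j,k}}q_n .
\]
The second inequality uses \eqref{eq:decay} and $m/\nu_{j,k}=\rho\,2^{36j^2+j+2}$. Also, $\bbE\ip{\xi_J}{g}^2\le4m\,s_J^2\,q_1$ by \eqref{eq:inv}. Applying the Cauchy--Schwarz inequality to \eqref{eq:tele} with weights $2^{-j}$, we obtain
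\begin{equation} \label{eq:block}
\bbE E_k^2\le C\rho^2\sum_{j\le J}2^{-j}\sum_{n\in I_{j,k}}q_n+8m\,s_J^2\,q_1 .
\end{equation}

For fixed $j$, the sets $I_{j,k}$ are disjoint subsets of $\{2,\dots,T\}$, because $\nu_{j,k+1}=2\nu_{j,k}$. So the first term of \eqref{eq:block} sums over $k$ to at most $C\rho^2Q_T$. For the second term, $\nu_{J+1,k}<2$ implies $m<\rho\,2^{36(J+1)^2+J+4}$. The values of $m$ are distinct powers of two, so those that share a value of $J$ sum to at most twice this bound. By \eqref{eq:decay}, the second term sums over $k$ to at most $C\rho q_1$.
\end{proof}

Without robustness, the rows of $\Sigma_\Gamma$ need not give stable interpolation weights. The next lemma supplies a weaker substitute by duality. For a set $S$ of $N$ units and an even $n\le N$, put
\[
\bar\Sigma_{S,n}=\frac Nn\,\bbE\,\Sigma_\Gamma ,
\]
where $\Gamma$ is a uniform $n$-subset of $S$. This matrix is positive semidefinite and has unit diagonal. If $S$ is a uniform $N$-subset of the population, then $\bbE[g^\top\bar\Sigma_{S,n}\,g]=Nq_n$.

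\begin{lemma} \label{lem:dual}
There is an absolute constant $C_0\ge1$ with the following property. For any offline family and any such $S$ and $n$, there is a matrix $A\in\bbR^{S\times S}$, determined by the covariates in $S$ regardless of their order, whose rows have squared norm at most $C_0n/N$ and which satisfies $(I-A)(I-A)^\top\preceq2\bar\Sigma_{S,n}$.
\end{lemma}

\begin{proof}
We use Theorem 1.5 of \citet{rv} in the following form. Let $E$ be symmetric with zero diagonal, and let $\Gamma'$ contain each index independently with probability $x$. Then
\begin{equation} \label{eq:rv}
\bbE\|E_{\Gamma'\times\Gamma'}\|_{\infty\to1}\le C\Big(x^2\|E\|_{\infty\to1}+x^{3/2}\sum_i\|Ee_i\|\Big).
\end{equation}
Take $x=n/N$. Then $|\Gamma'|\ge n$ with probability at least $1/2$, and the norm does not increase on passing to a submatrix. So \eqref{eq:rv} also holds for a uniform $n$-subset $\Gamma$, with $C$ doubled.

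Write $\bar\Sigma=\bar\Sigma_{S,n}$, and suppose that no matrix $A$ meets the two constraints. Consider the pairs $(Y,y)$ for which some $A$ satisfies $Y\succeq(I-A)(I-A)^\top$ and $y_i\ge(AA^\top)_{ii}$ for all $i$. They form a closed convex set that does not contain $(2\bar\Sigma,C_0x\mathbf 1)$. By separation, there are $\Theta\succeq0$ and a diagonal $\Lambda\succeq0$ such that
\begin{equation} \label{eq:sep}
\inf_A\ \tr\big[(I-A)^\top\Theta(I-A)+A^\top\Lambda A\big]>2\tr(\Theta\bar\Sigma)+C_0x\tr\Lambda .
\end{equation}
By adding a small multiple of $I$, we may take both matrices to be positive definite. Minimizing column by column shows that the left side equals $\tr\Psi$, where $\Psi=(\Theta^{-1}+\Lambda^{-1})^{-1}$. Note that $\Psi\preceq\Theta$ and $\Psi\preceq\Lambda$.

Let $E$ be the off-diagonal part of $\Psi$. From $0\preceq\Psi\preceq\Lambda$ we get $\|E\|_{\infty\to1}\le2\tr\Lambda$ and
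\[
\sum_i\|Ee_i\|\le\sum_i\|\Psi e_i\|\le\sqrt{\tr\Lambda\cdot\tr(\Psi\Lambda^{-1}\Psi)}\le\sqrt{\tr\Lambda\cdot\tr\Psi}.
\]
Each $\Sigma_\Gamma$ is an average of matrices $WW^\top$ over sign vectors $W$. So \eqref{eq:rv} gives
\begin{align*}
\tr(\Theta\bar\Sigma)\ge\tr(\Psi\bar\Sigma)
&\ge\tr\Psi-x^{-1}\,\bbE\|E_{\Gamma\times\Gamma}\|_{\infty\to1}\\
&\ge\tr\Psi-C\big(x\tr\Lambda+\sqrt{x\tr\Lambda\cdot\tr\Psi}\,\big)\ \ge\ \tfrac12\tr\Psi-Cx\tr\Lambda .
\end{align*}
This contradicts \eqref{eq:sep} when $C_0$ is large. Among the feasible matrices, take the unique one of least Frobenius norm. It does not depend on how the units are ordered.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:ext}(a)]
Keep the blocks $B_k$ and the sets $S_j$, and again write $m=2^k$. Replace \eqref{eq:params} by
\[
p=3\log_2(2T),\qquad\delta_j=\frac{2^{-j}}{4p},\qquad\nu_{j,k}=\frac{\delta_j^2\,m}{4^{j+1}C_0},
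\]
and define $I_{j,k}$, $n_j$ and $J$ from $\nu_{j,k}$ as before. At stage $j$, number the units of $S_j$ in order of arrival. Let $t$ range over the $M=2^{k-j}$ indices of $B_{k-j}$, so that $m\le t\le4m$. Let $A_t$ be the matrix of Lemma \ref{lem:dual} for the first $t$ units and the size $n_j$. Use the transfer
\[
(H_j\xi)_t=-\frac tM(A_t\xi)_t,\qquad R_j\xi=H_j\xi+\frac1M\sum_tA_t\xi ,
\]
without clipping. That is, $h_{j,k}=H_j\xi_{j-1}$ and $\xi_j=R_j\xi_{j-1}$. Let $\tilde F=\sum_{j,k}h_{j,k}$, and take the correction $F=\clip_{1/2}(\tilde F)$.

The rows of $\frac tMA_t$ have squared norm at most $C_0n_jt/M^2\le\delta_j^2$. The loss $w_j$ is the restriction to $S_{j-1}$ of $\frac1M\sum_t(I-A_t)^\top g$, where $I$ is the identity on the first $t$ units. By Lemma \ref{lem:dual}, $\bbE\|w_j\|^2\le8m\,\bbE q_{n_j}$.

Fix $S_j$ and $f\in\bbR^{S_j}$, and put $a_t=\frac tMf_tA_t^\top e_t$. Then $\bbE[a_t\mid\cG_t]=\frac1MA_t^\top f$. Hence $R_j^\top f$ is the restriction to $S_{j-1}$ of the martingale sum $\sum_t(\bbE[a_t\mid\cG_t]-a_t)$. We have $\|a_t\|\le\delta_j|f_t|$ and $\|\bbE[a_t\mid\cG_t]\|\le\delta_j\|f\|/\sqrt t$. So the square function of this martingale is always at most $2\delta_j\|f\|$.

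For $r\ge2$, the $L^r$ norm of a Hilbert-valued martingale is at most $r-1$ times that of its square function \citep{burkholder}. Start from Khintchine's inequality for $\xi_0$, and use the conditional independence in Step 2 of the proof of Theorem \ref{thm:main}. By induction,
\begin{equation} \label{eq:lr}
\bbE\big[|\ip{\xi_j}{f}|^r\mid S_j\big]^{1/r}\le\sqrt r\,\|f\|\prod_{i\le j}2r\delta_i\le\sqrt r\,2^{-j(j+1)/2}\|f\|\qquad\text{for }2\le r\le p .
\end{equation}

With $r=2$, this is \eqref{eq:inv} with $s_j^2=2^{1-j(j+1)}$. Now $m/\nu_{j,k}\le Cp^216^j$, and $\nu_{J+1,k}<2$ implies $m\le Cp^216^J$. Identity \eqref{eq:tele} still holds, so the summation in Step 3 of that proof gives $\bbE\ip{U+\tilde F(U)}{g}^2\le Cp^2Q_T$.

With $r=p$, inequality \eqref{eq:lr} shows that each coordinate of $\tilde F(U)$ has $L^p$ norm at most $\sqrt p\sum_j\delta_j\le\frac14$. By Markov's inequality, $\bbP(F(U)\ne\tilde F(U))\le T2^{-p}\le T^{-2}$. We always have $\ip{U+F(U)}{g}^2\le\frac94T^2q_1$, so this event contributes at most $\frac94q_1$. Lemma \ref{lem:round} completes the proof.
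\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:ext}(b)]
The first two units get fair coins. The later times are divided into epochs $(N,2N]$, where $N=2^\ell$ and $\ell\ge1$. Given the covariates, the signs in different epochs will be independent, and their law within an epoch will be invariant under a global sign change. It therefore suffices to bound the mean squared imbalance of one epoch, up to time $T'=\min(T,2N)$, by $C\rho\ell^4Q_T$.

\emph{Step 1: the rule.} For $1\le k\le\ell$ and $N<t\le2N$, let $\bar q_k$ and $\bar\Sigma^{k,t}$ be the averages of $q_n$ and $\bar\Sigma_{S,n}$ over even $n\in(2^{k-1},2^k]$, where $S$ is the set of the first $t$ arrivals. Let $A_{k,t}$ be the spectral projection of $\bar\Sigma^{k,t}$ onto its eigenvalues in $[0,\frac12]$. Then
\[
A_{k,t}\preceq4(I-\bar\Sigma^{k,t})^2,\qquad I-A_{k,t}\preceq2\bar\Sigma^{k,t}.
\]
For $i\ne i'$ we have $(\bar\Sigma_{S,n})_{ii'}=\bbE[(\Sigma_\Gamma)_{ii'}\mid i\in\Gamma]$ and $\bbP(i'\in\Gamma\mid i\in\Gamma)\le n/t$. By the Cauchy--Schwarz inequality and robustness, the rows of $I-\bar\Sigma^{k,t}$ have squared norm at most $\rho2^k/t$. Put
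\[
\kappa=c_0/\ell^2,\qquad\eta_k=\frac{\kappa}{4\rho\ell2^k}\quad(k\le\ell),\qquad\eta_{\ell+1}=0,
\]
where $c_0\le1/200$ is a small absolute constant chosen below. For all units $i,i'$ we then have
\begin{equation} \label{eq:proj}
|(A_{k,t})_{ii'}|\le\frac{\kappa}{\ell\eta_kt},\qquad\bbE\|(I-A_{k,t})g\|^2\le2t\bar q_k .
\end{equation}

The rule keeps reservoirs $\xi_1,\dots,\xi_{\ell+1}$, all zero at time $N$. At time $t$, compute
\[
y=\sum_{k\le\ell}\eta_kA_{k,t}\xi_k,\qquad h_t=-t\ip{y}{e_t}.
\]
Draw $W_t$ with conditional mean $\clip_1(h_t)$, and let $\zeta_t=W_t-\clip_1(h_t)$. Then update all reservoirs simultaneously:
\[
\xi_1\leftarrow(1-\eta_1)\xi_1+y+(h_t+\zeta_t)e_t,\qquad
\xi_{k+1}\leftarrow(1-\eta_{k+1})\xi_{k+1}+\eta_k(I-A_{k,t})\xi_k .
\]
Write $\xi_k^t$ for the values after step $t$. Their sum over $k$ is $\sum_{N<s\le t}(h_s+\zeta_s)e_s$. This is the vector of signs in the epoch, provided that no clipping has occurred. Given the order of arrival, the $\zeta_t$ are martingale differences with $|\zeta_t|\le2$ and variance at most one.

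\emph{Step 2: the adjoint recursion.} For $f=(f_1,\dots,f_\ell)$, put $\cE(f)=\sum_k\|f_k\|^2/\eta_k$ and $f_{\ell+1}=0$. Let $z^s=(s\eta_kA_{k,s}e_s)_{k\le\ell}$. By \eqref{eq:proj},
\begin{equation} \label{eq:z}
\cE(z^s)\le s\kappa,\qquad\sum_k\|z_k^s\|_\infty\le\kappa .
\end{equation}
Let $f^t$ be $\cG_t$-measurable and supported on the first $t$ units. For $s=t,t-1,\dots,N+1$, define
\[
a_s=\ip{f_1^s}{e_s},\qquad b_k^s=(1-\eta_k)f_k^s+\eta_k(I-A_{k,s})f_{k+1}^s,\qquad d^s=\bbE[a_sz^s\mid\cG_s]-a_sz^s,
\]
and let $f^{s-1}$ be the restriction of $b^s+d^s$ to the first $s-1$ units. Since $\bbE[a_sz_k^s\mid\cG_s]=\eta_kA_{k,s}f_1^s$, this recursion is the transpose of the update in Step 1. Hence
\begin{equation} \label{eq:adj}
\sum_{k\le\ell}\ip{f_k^t}{\xi_k^t}=\sum_{N<s\le t}a_s\zeta_s .
\end{equation}

Convexity gives $\|b_k^s\|^2\le(1-\eta_k)\|f_k^s\|^2+\eta_k\|f_{k+1}^s\|^2$. Dividing by $\eta_k$ and summing over $k$, we get
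\begin{equation} \label{eq:energy}
\cE(b^s)\le\cE(f^s)-\|f_1^s\|^2 .
\end{equation}
Given $\cG_s$, the vector $b^s$ is fixed, $d^s$ is centered, and $\bbE[a_s^2\mid\cG_s]=\|f_1^s\|^2/s$. By \eqref{eq:z}, $\bbE[\cE(d^s)\mid\cG_s]\le\kappa\|f_1^s\|^2$. Thus $\bbE\,\cE(f^{s-1})\le\bbE\,\cE(f^s)-\frac12\bbE\|f_1^s\|^2$, and
\begin{equation} \label{eq:white}
\bbE\Big(\sum_k\ip{f_k^t}{\xi_k^t}\Big)^2\le\bbE\sum_sa_s^2\le\frac2N\,\bbE\,\cE(f^t).
\end{equation}

\emph{Step 3: the imbalance.} By \eqref{eq:white}, $\bbE\ip{g}{\xi_1^{T'}}^2\le4q_1/\eta_1$. For $k\le\ell$,
\[
\ip{g}{\xi_{k+1}^{T'}}=\sum_{N<t\le T'}\eta_k(1-\eta_{k+1})^{T'-t}\,\ip{(I-A_{k,t})g}{\xi_k^{t-1}} .
\]
The weights sum to at most $2$. By \eqref{eq:proj} and \eqref{eq:white}, each inner product has second moment at most $8\bar q_k/\eta_k$. Therefore
\[
\bbE\Big\langle g,\sum_k\xi_k^{T'}\Big\rangle^2\le C\ell\Big(\frac{q_1}{\eta_1}+\sum_{k\le\ell}\frac{\bar q_k}{\eta_k}\Big)\le C\rho\ell^4Q_T .
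\]
Step 4 shows that $\bbP(|h_t|>1\mid\cG_{t-1})\le3N^{-3}$. Given $\cG_{T'}$, clipping then occurs with probability at most $3N^{-2}$. The squared imbalance is at most $N$ times the squared norm of $g$ on the first $T'$ units, so clipping contributes at most $6q_1$.

\emph{Step 4: clipping is rare.} Condition on $\cG_{t-1}$, and start the adjoint recursion at time $t-1$ from the restriction of $-z^t$. By \eqref{eq:adj}, $h_t=\sum_{N<u<t}a_u\zeta_u$. Put $\beta=4\kappa\sqrt\ell$, and consider the conditions
\begin{equation} \label{eq:reg}
\cE(f^s)+\sum_{s<u<t}\|f_1^u\|^2\le4N\kappa,\qquad\|f_1^s\|_\infty\le\beta .
\end{equation}
They hold at $s=t-1$ by \eqref{eq:z}. Call a time $u\in(N,t)$ \emph{regular} if they hold at every $s\in[u,t-1]$. This event is $\cG_u$-measurable. Over the regular times,
\[
|a_u|\le\beta,\qquad\sum_u\|f_1^u\|^2\le4N\kappa,\qquad\sum_u\bbE[a_u^2\mid\cG_u]\le4\kappa .
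\]

We use the inequality of \citet{freedman}. If a martingale has increments at most $b$ in absolute value and predictable variation at most $v$, then its absolute value ever exceeds $x$ with probability at most $2\exp(-x^2/(2v+2bx))$. Let $x_u$ be $\cG_{u-1}$-measurable, equal to zero at irregular times, and such that $|x_u|\le\omega|a_u|$ for a constant $\omega$. Then, outside an event of probability $2e^{-10\ell}$, all backward partial sums of $x_u-\bbE[x_u\mid\cG_u]$ are at most $\omega\Delta$ in absolute value, where
\[
\Delta=C(\sqrt{\kappa\ell}+\beta\ell)\le C\sqrt{c_0/\ell}.
\]
Choose $c_0$ so that $\Delta\le1/(6\sqrt\ell)$. We apply this bound to the three kinds of sequences below, each set to zero at irregular times. Suppose that all the bounds hold and that $s+1$ is regular.

First, take $x_u=a_u^2$ and $\omega=\beta$. This gives $\sum_{s<u<t}a_u^2\le4\kappa+\beta\Delta\le5\kappa$.

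Second, take $x_u=-2a_u\ip{b^u}{z^u}_{\cE}$, with the inner product that corresponds to $\cE$. Then $\omega=6N\kappa$ is valid, and $x_u-\bbE[x_u\mid\cG_u]=2\ip{b^u}{d^u}_{\cE}$. Moreover, $\cE(d^u)\le4N\kappa a_u^2+2\kappa\|f_1^u\|^2$, which sums to at most $28N\kappa^2$. By \eqref{eq:energy}, the first quantity in \eqref{eq:reg} is at most $2N\kappa+6N\kappa\Delta+28N\kappa^2\le4N\kappa$.

Third, consider a walk that starts at $1$, moves from $k$ to $k+1$ with probability $\eta_k$, and otherwise stays put. Let $\pi_k(r)$ be the probability that it is at $k$ after $r$ steps, so that $\sum_r\pi_k(r)=1/\eta_k$ for $k\le\ell$. For a unit $i$ among the first $s$, unrolling the recursion gives
\[
f_1^s(i)=\sum_k\pi_k(t-1-s)f_k^{t-1}(i)+\sum_{s<u<t}\sum_k\pi_k(u-1-s)\big[d_k^u(i)-\eta_k(A_{k,u}f_{k+1}^u)(i)\big].
\]
The first sum is at most $\kappa$ in absolute value. By \eqref{eq:proj} and \eqref{eq:reg},
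\[
|(A_{k,u}f_{k+1}^u)(i)|\le\sqrt{(A_{k,u})_{ii}}\,\|f_{k+1}^u\|\le2\kappa/\sqrt\ell ,
\]
so these terms contribute at most $2\kappa\sqrt\ell$. For the terms $d_k^u(i)$, take $x_u=-a_u\sum_k\pi_k(u-1-s)z_k^u(i)$ for $u>s$, with $\omega=\kappa$. Altogether, $|f_1^s(i)|\le\kappa+2\kappa\sqrt\ell+\kappa\Delta\le\beta$.

Thus \eqref{eq:reg} holds at $s$. By backward induction every time is regular, and $\sum_ua_u^2\le5\kappa$. The third kind of sequence is needed once for each $s$ and each of the first $t-1$ units $i$. So there are at most $2+2N^2$ sequences in all, and the bounds hold simultaneously with probability at least $1-N^{-3}$. This event depends only on the order of arrival. On it, Azuma's inequality bounds the conditional probability of $|h_t|>1$ by $2\exp(-1/(40\kappa))\le2N^{-3}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:clt}]
Sum \eqref{eq:decomp} over $t$, center it, and divide by $\sqrt T$. The first part is a function of the covariates and converges in law to $N(0,\Var(\mu_1(X)-\mu_0(X)))$. The second has mean square $q_T^{\on}\to0$. Given the covariates and assignments, the third is a sum of independent centered terms with total variance
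\[
\frac2T\sum_t(\sigma_1^2+\sigma_0^2)(X_t)+\frac2T\sum_tW_t(\sigma_1^2-\sigma_0^2)(X_t).
\]
The design does not depend on $g$, so its variance bound applies with any bounded $f$ in place of $g$. Robustness gives $q_n\le\rho\,\bbE[f(X)^2]$ for such an $f$. Hence $T^{-1}\sum_tW_tf(X_t)\to0$ in $L^1$, and truncation extends this to integrable $f$. So the conditional variance converges in probability to $2\bbE[\sigma_0^2(X)+\sigma_1^2(X)]$.

For each $\epsilon>0$, the conditional Lindeberg sum has expectation at most
\[
4\sum_{z\in\{0,1\}}\bbE\big[\varepsilon_1(z)^2\,\mathbf 1\{2|\varepsilon_1(z)|>\epsilon\sqrt T\}\big]\to0 .
\]
The conditional characteristic function of the third part therefore converges in probability to that of the centered normal law with this variance. Combining this with the first part proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
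We first bound the offline benchmark. Let $\Delta$ be the gap from $X_1$ to the next of the $n$ points around the circle. It is independent of $X_1$, and $\bbE\Delta^2=2/(n(n+1))$. Each gap is used as a pair with probability $\frac12$. So for $g=\sum_j\pm\sqrt{\beta_j}\,\phi_j$, with any summable $\beta_j\ge0$,
\[
q_n=\tfrac12\bbE\big(g(X_1)-g(X_1+\Delta)\big)^2=\sum_j\beta_j\,\bbE[1-\cos(2\pi j\Delta)]\le C\sum_j\beta_j\min(1,j^2/n^2).
\]
Summing over $n$ gives
\begin{equation} \label{eq:bench}
Q_T\le C\sum_j\beta_j\min(j,T).
\end{equation}

Now take any online design. Let $D_{t,j}=\sum_{s\le t}W_s\phi_j(X_s)$ and $v_{t,j}=\bbE D_{t,j}^2$. The $\phi_j$ are orthonormal, and $X_t$ is independent of $(D_{t-1,j})_j$. For weights $a_1,\dots,a_J\ge0$, we expand the squares and apply the Cauchy--Schwarz inequality to the cross term to get
\begin{equation} \label{eq:drift}
\sum_{j\le J}a_jv_{t,j}\ge\sum_{j\le J}a_jv_{t-1,j}+\sum_{j\le J}a_j-2\Big(\sum_{j\le J}a_j^2v_{t-1,j}\Big)^{1/2}.
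\end{equation}

(a) Let $V_t=\sum_{j\le J}v_{t,j}$. By \eqref{eq:drift}, $V_t\ge(\sqrt{V_{t-1}}-1)^2+J-1$. If $V_{t-1}\le J^2/16$, this gives $V_t\ge V_{t-1}+J/2$. If $V_{t-1}>J^2/16$ and $J\ge2$, it gives $V_t\ge J^2/16$. For $J=1$ we have directly
\[
V_t\ge\bbE\big(|D_{t-1,1}|-|\phi_1(X_t)|\big)^2\ge\Var(|\phi_1(X_t)|)=1-8/\pi^2>1/16 .
\]
Hence, for every $J$,
\[
\sum_{j\le J}v_{T,j}\ge\frac{J\min(J,T)}{16}\ge\frac1{16}\sum_{j\le J}\min(j,T).
\]
Multiplying by $\beta_J-\beta_{J+1}$ and summing over $J$ gives $\sum_j\beta_jv_{T,j}\ge\frac1{16}\sum_j\beta_j\min(j,T)$. The left side is the mean of $Tq_T^{\on}$ over independent uniform signs in $g$, so some choice of signs attains the bound. The second inequality in (a) is \eqref{eq:bench}.

(b) Let $L=\sum_{j\le T}1/j$, and suppose that $v_{t,j}\le jL/16$ for all $t,j\le T$. Apply \eqref{eq:drift} with $J=T$ and $a_j=1/j$. It shows that $\sum_jv_{t,j}/j$ grows by at least $L/2$ at every step. At time $T$ this sum is then at least $TL/2$, while our supposition bounds it by $TL/16$. So $v_{t,j}>jL/16$ for some $t,j\le T$. For $g=\phi_j$ we have $tq_t^{\on}=v_{t,j}$, and \eqref{eq:bench} gives $Q_t\le Cj$. Since $L\ge c\log(2T)$, the claim follows.
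\end{proof}

\end{document}
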